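# Optimal Collision Gaps of Query-Aware and Query-Oblivious Locality-Sensitive Hashing in $\ell_p$, $2<p<\infty$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Query-aware Locality-Sensitive Hashing (LSH) sorts objects by a key and centers a bucket at the key of the query. Huang et al. introduced it for Euclidean space and reported two advantages over earlier query-oblivious schemes: a larger gap $p_1-p_2$ between the collision probabilities, and support for every approximation ratio $c>1$. We study how far these advantages can be pushed for data-independent families.

In high-dimensional Euclidean space the gap improves by at most a constant factor. In $\ell_p^d$ it improves exponentially. For fixed $2<p<\infty$ and $c>1$, and large $d$, the optimal gap is $e^{-\Theta(d)}$ for query-oblivious families, $\Theta(d^{2/p-1}/\ln d)$ for query-aware projections, and $\Theta(d^{2/p-1})$ for arbitrary query-aware keys. The last bound holds even if the query may choose any interval as its bucket. We also give norms for which a dimension-independent gap is possible at every $c>1$ with query-aware buckets, but only at $c>2$ with query-oblivious ones.

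## 1. INTRODUCTION

In $c$-Approximate Nearest Neighbor ($c$-ANN) search, a query asks for a data object whose distance is within a factor $c$ of the smallest. An LSH family [11] supports this search by making near pairs collide with probability at least $p_1$ and far pairs with probability at most $p_2$. Collision counting [8] draws many functions from the family and keeps the objects that collide often. Its standard analysis depends on the family through the *gap* $p_1-p_2$.

A *query-oblivious* function fixes its buckets in advance. The QALSH scheme of Huang, Feng, Zhang, Fang and Ng [9] instead stores Gaussian projections in $B^+$-trees and centers each bucket at the query. Its authors show that this gives a larger gap than the rounded projections of E2LSH [7] at the customary bucket widths. They also show that QALSH accepts any $c>1$, while two earlier external-memory schemes need an integer $c\ge2$.

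Both comparisons are with particular constructions. They leave open whether query-aware buckets can do something that *no* query-oblivious family can, and whether better keys could do more.

We answer these questions for the $\ell_p$ sum of $k$ Euclidean blocks of dimension $b$, where $2<p<\infty$. The case $b=1$ is $\ell_p^k$. The answers depend on
$$\Delta=k^{1-2/p}/c^2 .$$

**Table 1: Results for $c\ge c_0>1$ and $\Delta$ above a constant depending on $p$.** Families are data-independent, tables are drawn independently, and $\beta\le1/4$ is the false positive rate. Hidden constants depend only on $p$ and $c_0$.

| Family | Optimal gap | Tables for collision counting |
|---|---|---|
| Query-oblivious | $\exp(-\Theta(b\Delta^{p/(p-2)}))$ | $\exp(\Omega(b\Delta^{p/(p-2)}))$ |
| Query-aware, linear keys | $\Theta(1/(\Delta\ln\Delta))$ | $\Theta(\Delta\ln\Delta\cdot\ln(1/\beta))$ |
| Query-aware, arbitrary keys | $\Theta(1/\Delta)$ | $\Omega(\Delta)$ |

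Only the first row depends on $b$. For fixed $k$ and $p$, we show that a query-oblivious gap independent of $b$ exists exactly when $c>k^{1/2-1/p}$. A query-aware one exists for every $c>1$.

The main difficulty is the limit on arbitrary keys. Query-aware collision kernels need not be positive definite, so the usual LSH arguments fail. Sketching lower bounds do not apply without loss, because comparing two integers has unbounded communication cost [5]. We instead treat a comparison as a Stieltjes integral and bound it by Young's inequality. The resulting bound holds for every norm and does not depend on the dimension or the key length. It also shows that the gain in high-dimensional Euclidean space is at most a constant factor.

Section 2 gives definitions. Section 3 constructs two query-aware families, and Section 4 turns one into a search scheme. Section 5 proves the matching bounds. Sections 6 and 7 cover earlier work and open questions.

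## 2. PRELIMINARIES

### 2.1 Problem Setting

Fix $2<p<\infty$ and $c_0>1$, and let $c\ge c_0$ and $d=kb$. Write $x\in\mathbb R^d$ as $(x_1,\dots,x_k)$ with $x_j\in\mathbb R^b$. The Euclidean norm is $|\cdot|$. Unless another norm is named,
$$\|x\|=\Big(\sum_{j=1}^k|x_j|^p\Big)^{1/p},\qquad\text{so that}\qquad \|x\|\le|x|\le k^{1/2-1/p}\|x\|. \tag{1}$$
A vector $x$ is *near* if $\|x\|\le1$ and *far* if $\|x\|>c$. By (1), near vectors satisfy $|x|^2\le c^2\Delta$.

Throughout, $g$ is a standard normal variable and $M_p=\mathbb E|g|^p$. Positive constants $C,\kappa$ and hidden constants depend at most on $p$ and $c_0$.

### 2.2 Four Classes of LSH Families

A *family* is a random collision rule defined on all of $\mathbb R^d$. All functions are jointly measurable in the point and the randomness.

*Definition 1.* A family has *gap* $p_1-p_2$ if an object $o$ collides with a query $q$ with probability at least $p_1$ whenever $o-q$ is near, and at most $p_2$ whenever $o-q$ is far.

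We consider four classes of rules.

- **Query-oblivious:** $h(o)=h(q)$, where $h:\mathbb R^d\to\mathbb Z$.
- **Query-aware:** $|h(o)-h(q)|\le1$, where $h:\mathbb R^d\to\mathbb R$. The bucket width is absorbed into $h$.
- **Linear:** query-aware with $h(o)=a\cdot o$, for any distribution of $a$.
- **Interval:** $h^-(q)\le h(o)\le h^+(q)$, for real functions $h$ and $h^-\le h^+$.

Let $\gamma_{\rm obl},\gamma_{\rm aware},\gamma_{\rm lin},\gamma_{\rm int}$ be the suprema of their gaps. Doubling an integer key makes it query-aware, so
$$\max(\gamma_{\rm obl},\gamma_{\rm lin})\le\gamma_{\rm aware}\le\gamma_{\rm int}.$$

## 3. QUERY-AWARE LSH FAMILIES

We first give a linear family, and then remove a logarithm from its gap by using nonlinear keys.

### 3.1 A Linear Family

There are no $p$-stable distributions for $p>2$. We use sparse heavy-tailed weights instead, following precision sampling [2].

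Let $\eta,\lambda\in(0,1)$. Independently for each block, let $W_j=0$ with probability $1-\lambda$. Otherwise let $W_j=(\eta/c)U_j^{-1/p}$, with $U_j$ uniform on $(0,1)$. Set $a_j=W_j\xi_j$ with independent $\xi_j\sim\mathcal N(0,I_b)$, and put $\Lambda=\lambda\eta^pM_p$. For $t>0$,
$$\Pr[W_j>t]=\lambda\min\{1,(\eta/(ct))^p\}. \tag{2}$$

We use the Fuk–Nagaev inequality [15]. For $r\ge2$, $y>0$ and independent centered $Y_j$,
$$\Pr\Big[\Big|\sum Y_j\Big|\ge y\Big]\le \frac{C_r\sum\mathbb E|Y_j|^r}{y^r}+2\exp\Big(-\frac{\kappa_ry^2}{\sum\mathbb EY_j^2}\Big), \tag{3}$$
where $C_r,\kappa_r>0$ depend only on $r$.

**LEMMA 1.** *Let $\Delta\ge1$. There are a constant $\varepsilon\in(0,1/5)$ and a choice of $\eta,\lambda$ with $\Lambda=\Theta(1/(\Delta\ln(e\Delta)))$ such that*
$$\Pr[|a\cdot x|>1]\le(1-2\varepsilon)\Lambda\ \text{ if }\|x\|\le1,\qquad \Pr[|a\cdot x|>1]\ge(1-\varepsilon)\Lambda\ \text{ if }\|x\|\ge c.$$

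PROOF. Choose $\varepsilon$ with $c_0^{-p}(1-\varepsilon)^{-p}\le1-5\varepsilon$. By monotone convergence, choose a constant $\eta$ with
$$\mathbb E\min\{1,\eta^p|g|^p\}\ge(1-\varepsilon/2)\eta^pM_p .$$
We will take $\lambda\le\varepsilon/2$.

Let $\|x\|\ge c$. The variable $a\cdot x$ has the law of $g(\sum_j W_j^2|x_j|^2)^{1/2}$, whose modulus is at least $|g|\max_jW_j|x_j|$. Conditioning on $g$ and using (2),
$$\Pr[|a\cdot x|>1]\ge\mathbb E\big[1-e^{-\lambda\min\{1,\eta^p|g|^p\}}\big]\ge(1-\lambda)(1-\varepsilon/2)\Lambda\ge(1-\varepsilon)\Lambda .$$

Now let $x$ be near. The variables $X_j=a_j\cdot x_j$ are independent and symmetric, and
$$\sum_j\Pr[|X_j|>t]\le\Lambda c_0^{-p}t^{-p},\qquad \sum_j\mathbb EX_j^2\le\frac{p}{p-2}\lambda\Delta .$$
For $\delta>0$, put $Y_j=X_j\mathbf 1\{|X_j|\le\delta\}$. Integrating the tail bound gives $\sum\mathbb E|Y_j|^{p+1}\le(p+1)\delta\Lambda$.

If $|\sum X_j|>1$, then some $|X_j|$ exceeds $1-\varepsilon$, or two of them exceed $\delta$, or $|\sum Y_j|>\varepsilon$. By (3) with $r=p+1$,
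$$\Pr[|a\cdot x|>1]\le\Lambda\big(1-5\varepsilon+\Lambda\delta^{-2p}+C\varepsilon^{-p-1}\delta\big)+2e^{-\kappa\varepsilon^2/(\lambda\Delta)} .$$
Fix $\delta$ with $C\varepsilon^{-p-1}\delta\le\varepsilon$, and set $\lambda=\lambda_0/(\Delta\ln(e\Delta))$. The last term is then $2(e\Delta)^{-\kappa\varepsilon^2/\lambda_0}$. For a small enough constant $\lambda_0$, it is at most $\varepsilon\Lambda$ for all $\Delta\ge1$, and also $\Lambda\delta^{-2p}\le\varepsilon$. The total is at most $(1-2\varepsilon)\Lambda$. □

### 3.2 A Family with Four Key Values

Query-aware collision is not transitive. This allows a positive definite kernel to enter the collision probability with a negative sign.

**LEMMA 2.** *Let $K_+,K_-,K_0$ be real characteristic functions on $\mathbb R^d$, and let $0\le\varepsilon\le1$. On any countable subset of $\mathbb R^d$ there is a query-aware family with keys in $\{0,1,2,3\}$ under which distinct points $o,q$ collide with probability*
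$$A_0+\frac{(K_+-K_-+\varepsilon K_0)(o-q)}{4(5+\varepsilon)},$$
*where $A_0$ depends only on $\varepsilon$.*

PROOF. Let $\omega$ have the real characteristic function $K$. Let $\phi$ be uniform on $[0,2\pi)$. For each point $x$, draw $U_x$ uniformly from $[-1,1]$ and a fair bit $N_x$. All choices are independent. Put
$$v(x)=\mathbf 1\{\cos(\omega\cdot x+\phi)>U_x\}.$$
For $o\ne q$, we have $\Pr[v(o)=v(q)]=\frac12+\frac14K(o-q)$. This is also the collision probability of the key $2v(x)$.

The key $v(x)+2N_x$ gives a collision with probability $1/2$ when $v(o)=v(q)$, and $3/4$ otherwise. Its collision probability is therefore $\frac58-\frac1{16}K(o-q)$.

Use the first key for $K_+$, the second for $K_-$, and the first for $K_0$, with probabilities in the ratio $1:4:\varepsilon$. □

We choose $K_+$ and $K_-$ so that their quadratic terms cancel and a $p$-th power remains.

**LEMMA 3.** *If $\Delta\ge1$, there is a query-aware family on $\mathbb R^d$ with keys in $\{0,1,2,3\}$ and gap $\Omega(1/\Delta)$.*

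PROOF. Round the points to a fine grid and shrink them slightly. Near differences stay near, and far differences keep norm greater than $(1+c)/2$. Points with the same image always collide. Replacing $c,c_0$ by $(1+c)/2,(1+c_0)/2$ multiplies $\Delta$ by a factor in $[1,4]$. It thus suffices to treat distinct points of a countable set.

The binomial series gives, for $s\ge0$,
$$(1-e^{-s})^{p/2}=\sum_{i\ge1}\alpha_i(1-e^{-is}),\qquad \alpha_i=(-1)^{i+1}\binom{p/2}{i}.$$
Since $|\alpha_i|=O(i^{-1-p/2})$ and $p>2$, the sum $A=\sum i|\alpha_i|$ is finite. Separating positive and negative coefficients writes the series as $\psi_+(s)-\psi_-(s)$, with $0\le\psi_\pm(s)\le As$.

Let $\eta>0$ be a small constant, put $s_j=\eta^2|x_j|^2/c^2$, and define
$$K_\pm(x)=\exp\Big(-\frac1\Delta\sum_j\psi_\pm(s_j)\Big),\qquad K_0(x)=\exp\Big(-\frac A\Delta\sum_js_j\Big).$$
Here $K_0$ is a Gaussian characteristic function, and $K_\pm$ are characteristic functions of compound Poisson sums of Gaussians. Also $K_0\le K_-\le1$. Put
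$$S=\sum_j(1-e^{-s_j})^{p/2},\qquad S_0=\eta^pe^{-p\eta^2/2},\qquad \varepsilon=1-e^{-S_0/\Delta}.$$
By Lemma 2, the collision probability is a constant minus $\Phi/(4(5+\varepsilon))$, where
$$\Phi=K_-(1-e^{-S/\Delta})+\varepsilon(1-K_0).$$

If $\|x\|=c$, then every $s_j\le\eta^2$, and $1-e^{-s}\ge se^{-s}$ gives $S\ge S_0$. Since $S$ increases along rays, this holds for all far $x$. For them,
$$\Phi\ge\varepsilon K_0+\varepsilon(1-K_0)=\varepsilon.$$

If $x$ is near, then $S\le\eta^pc_0^{-p}$ and $\sum s_j\le\eta^2\Delta$. Hence $\Phi\le\eta^pc_0^{-p}/\Delta+\varepsilon A\eta^2$.

For $A\eta^2<1$, the two bounds differ by at least
$$\frac{\eta^p}{\Delta}\Big[(1-A\eta^2)e^{-p\eta^2/2-\eta^p}-c_0^{-p}\Big].$$
The bracket is positive when $\eta$ is small enough. □

## 4. QUERY-AWARE LSH SCHEME

### 4.1 Collision Counting

Draw $m$ independent functions from a family, one per table. As in [8, 9], an object is *frequent* if it collides with the query in at least $l$ tables.

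**LEMMA 4.** *Let $\Delta\ge1$ and $0<\beta\le1/4$. For the family of Lemma 1, some $m=O(\Delta\ln(e\Delta)\ln(1/\beta))$ and $l$ have the following property. An object with $\|o-q\|\le1$ is frequent with probability at least $1-\beta$, and one with $\|o-q\|\ge c$ is frequent with probability at most $\beta$.*

PROOF. Choose $l$ so that being frequent means missing at most $(1-3\varepsilon/2)\Lambda m$ buckets. By Lemma 1 and the multiplicative Chernoff bounds, each error has probability $e^{-\Omega(\varepsilon^2\Lambda m)}$. □

### 4.2 Virtual Rehashing

Linear keys let one set of $B^+$-trees serve all search radii, as in QALSH. Let $R(o)$ be the $l$-th smallest of the $m$ values $|h_i(o)-h_i(q)|$. This is the radius at which $o$ becomes frequent as the buckets grow.

**PROPOSITION 1.** *Let $\Delta\ge1$, and fix $n\ge2$ objects and a query. With $m=O(\Delta\ln(e\Delta)\ln n)$ tables, an object minimizing $R(o)$ is a $c$-ANN with probability at least $1-1/n$.*

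PROOF. Take $\beta=1/(2n^2)$. For each $o\ne q$, apply Lemma 4 to $o-q$ rescaled to norms $1$ and $c$. With probability at least $1-1/n$, all objects satisfy $\|o-q\|/c\le R(o)\le\|o-q\|$. □

This bounds the index size. We do not claim sublinear query time.

## 5. THEORETICAL ANALYSIS

We bound the gap of each class from above, and then draw the consequences for approximation ratios and table counts.

### 5.1 Averaging over Queries

Given a rule and $T>0$, restrict its functions to $[0,T)^d$ and extend them periodically. Let $Q$ be uniform on this cube. For an independent random vector $Y$, let $P_T(Y)$ be the probability that $Q+Y$ collides with the query $Q$ under the periodic rule.

**LEMMA 5.** *Fix any norm and random vectors $Y,Z$. Suppose $P_T(Y)-P_T(Z)\le\eta$ for every $T$ and every rule in a class. Then every family in that class has gap at most*
$$\eta+\Pr[\|Y\|>1]+\Pr[\|Z\|\le c].$$

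PROOF. The probability that $Q+Y$ or $Q+Z$ leaves the cube tends to zero as $T\to\infty$. Averaging over the family therefore gives
$$\mathbb EP_T(Y)\ge p_1-\Pr[\|Y\|>1]-o(1),\qquad \mathbb EP_T(Z)\le p_2+\Pr[\|Z\|\le c]+o(1).\qquad\square$$

### 5.2 Bound for Query-Oblivious Families

Write $\widehat Y(\omega)=\mathbb E\cos(\omega\cdot Y)$. Expand the bucket indicators of a periodic query-oblivious rule in Fourier series. Parseval's identity gives $P_T(Y)=\sum_\omega w_\omega\widehat Y(\omega)$, where the weights are nonnegative, sum to one, and do not depend on $Y$. Hence
$$\gamma_{\rm obl}\le\sup_\omega\big(\widehat Y(\omega)-\widehat Z(\omega)\big)+\Pr[\|Y\|>1]+\Pr[\|Z\|\le c]. \tag{4}$$

**LEMMA 6.** *Let $\Delta\ge36$ and $t=\lfloor(\Delta/36)^{p/(p-2)}\rfloor$. Then $\gamma_{\rm obl}\le e^{-bt/32}$.*

PROOF. The choice of $t$ gives $(k/t)^{1/2-1/p}\ge6c$. Put $\rho=k^{-1/p}b^{-1/2}$ and $L=\lfloor\sqrt{k/t}\rfloor$.

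Let $Y$ have independent coordinates equal to $0,\rho,-\rho$ with probabilities $\frac12,\frac14,\frac14$. It is always near.

To draw $Z$, select a uniformly random set of $t$ blocks. In these blocks, let the coordinates independently equal $0,L\rho,-L\rho$ with probabilities $\frac34,\frac18,\frac18$. All other coordinates are zero. Except with probability $e^{-bt/32}$, at least $bt/8$ coordinates are nonzero. In that case,
$$\|Z\|\ge t^{1/p-1/2}|Z|\ge\frac{L(t/k)^{1/p}}{\sqrt8}\ge\frac{(k/t)^{1/2-1/p}}{2\sqrt8}>c .$$

For each of the $d$ coordinates put $u_i=1-\cos(\rho\omega_i)$. We have $1-\cos L\theta\le L^2(1-\cos\theta)$, and $1-y/4\ge e^{-y/2}$ on $[0,2]$. Together with Jensen's inequality, these give
$$\widehat Z(\omega)\ge\mathbb E\exp\Big(-\frac{L^2}2\sum_{i\text{ selected}}u_i\Big)\ge\exp\Big(-\frac{tL^2}{2k}\sum_iu_i\Big)\ge\prod_i\Big(1-\frac{u_i}2\Big)=\widehat Y(\omega).$$
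Now apply (4). □

The exponent is of the right order. Appendix A proves the following.

**LEMMA 7.** *If $\Delta\ge1$, then $\gamma_{\rm obl}\ge\exp(-O(b\Delta^{p/(p-2)}))$.*

### 5.3 Bound for Arbitrary Keys

All constants in this subsection are absolute. For $\mu,\nu\in\mathbb R^N$, define
$$B(\mu,\nu)=\sum_{i\le j}\mu(i)\nu(j),\qquad \|\mu\|_*=\max_{\mathcal P}\Big(\sum_{I\in\mathcal P}\Big|\sum_{i\in I}\mu(i)\Big|^{3/2}\Big)^{2/3},$$
where $\mathcal P$ ranges over partitions of $\{1,\dots,N\}$ into intervals. The next lemma is a case of Young's inequality [23]. Appendix B recalls its short proof.

**LEMMA 8.** $|B(\mu,\nu)|\le5\|\mu\|_*\|\nu\|_*$.

The constant does not depend on $N$. We use this to show that one comparison can barely detect a perturbation of small covariance, even if the perturbation is a long vector.

**LEMMA 9.** *Let $f_1,f_2:\mathbb R^d\to\mathbb R$ be $T$-periodic in each coordinate. Let $Q,G,V$ be independent, with $G\sim\mathcal N(0,I)$, $V$ symmetric, and $\mathbb E(u\cdot V)^2\le\tau|u|^2$ for all $u$. Then*
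$$\big|\Pr[f_1(Q)\le f_2(Q+G)]-\Pr[f_1(Q)\le f_2(Q+G+V)]\big|\le C\tau .$$

PROOF. Round both functions down to multiples of $1/N$ and clip them to $[-N,N]$. The comparison indicators converge pointwise as $N\to\infty$. After relabeling, we may thus assume that both functions take values in a finite set $\{1,\dots,N\}$.

*Step 1: a second difference.* For $\xi\sim\mathcal N(0,I)$, let $\mu_x$ and $\nu_x$ be the laws of $f_1(x+\xi/\sqrt2)$ and $f_2(x+\xi/\sqrt2)$. The law of $Q$ modulo $T$ is translation invariant, so
$$F(v):=\Pr[f_1(Q)\le f_2(Q+G+v)]=\mathbb EB(\mu_Q,\nu_{Q+v}).$$
For the same reason,
$$2F(0)-F(v)-F(-v)=\mathbb EB(\mu_{Q+v}-\mu_Q,\ \nu_{Q+v}-\nu_Q).$$
Average over the symmetric vector $V$, and apply Lemma 8 and Cauchy–Schwarz. It remains to show $\mathbb E\|\mu_{Q+V}-\mu_Q\|_*^2\le C\tau$, since the same argument applies to $\nu$.

We have $\mu_{x+v}-\mu_x=\int_0^1\partial_v\mu_{x+tv}\,dt$. By convexity and translation invariance,
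$$\mathbb E\|\mu_{Q+V}-\mu_Q\|_*^2\le\mathbb E\|\partial_V\mu_Q\|_*^2 .$$
We bound the right side for each fixed $Q=x$.

*Step 2: quantiles.* Split $[0,1)$ into consecutive intervals $I_j$ of lengths $\mu_x(j)$. Given $\xi$, choose $U$ uniformly in the interval indexed by $f_1(x+\xi/\sqrt2)$. Then $U$ is uniform on $[0,1)$.

Define the vector measure $\Gamma(J)=\mathbb E[\xi\,\mathbf 1\{U\in J\}]$. Differentiating the Gaussian density gives
$$\partial_v\mu_x(j)=\sqrt2\,v\cdot\Gamma(I_j).$$
For a unit vector $u$, Hölder's inequality bounds $u\cdot\Gamma(J)$ by $(\mathbb Eg^4)^{1/4}|J|^{3/4}$. Therefore
$$|\Gamma(J)|\le3^{1/4}|J|^{3/4}. \tag{5}$$

*Step 3: dyadic decomposition.* Let $\mathcal D_r$ be the set of $2^r$ dyadic intervals of length $2^{-r}$. Up to a null set, every subinterval of $[0,1)$ is a disjoint union of dyadic intervals, at most two from each $\mathcal D_r$. Disjoint intervals use distinct pieces. The triangle inequality in $\ell_{3/2}$, followed by Hölder's inequality, gives
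$$\|\partial_v\mu_x\|_*\le2\sqrt2\sum_{r\ge0}\Big(\sum_{J\in\mathcal D_r}|v\cdot\Gamma(J)|^{3/2}\Big)^{2/3}\le2\sqrt2\sum_{r\ge0}2^{r/6}\Big(\sum_{J\in\mathcal D_r}(v\cdot\Gamma(J))^2\Big)^{1/2}.$$
By (5) and the covariance assumption,
$$\mathbb E\sum_{J\in\mathcal D_r}(V\cdot\Gamma(J))^2\le\sqrt3\,\tau\,2^{-r/2}.$$
Minkowski's inequality now yields
$$\big(\mathbb E\|\partial_V\mu_x\|_*^2\big)^{1/2}\le C\sqrt\tau\sum_{r\ge0}2^{-r/12}=O(\sqrt\tau).\qquad\square$$

**THEOREM 1.** *Fix any norm on $\mathbb R^d$ and any $c>1$. Let $G$ be a centered Gaussian vector, and let $V$ be an independent symmetric vector with $\operatorname{Cov}V\preceq\tau\operatorname{Cov}G$. Then*
$$\gamma_{\rm int}\le C\tau+\Pr[\|G\|>1]+\Pr[\|G+V\|\le c].$$

PROOF. Restrict to the subspace supporting $G$, which contains $V$ almost surely. Choose coordinates in which $G$ is standard. The collision indicator is
$$\mathbf 1\{h^-(q)\le h(o)\}+\mathbf 1\{-h^+(q)\le-h(o)\}-1.$$
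Apply Lemma 9 to both comparisons, and then Lemma 5. □

**COROLLARY 1.** *In Euclidean space, for every $c>1$,*
$$\limsup_{d\to\infty}\gamma_{\rm int}\le C\min\{1,c-1\},$$
*while $\gamma_{\rm obl}\ge\kappa\min\{1,c-1\}$ in every dimension.*

PROOF. Take Gaussian $G$ and $V$ with covariances $(1-\varepsilon)I/d$ and $(c^2-1+2\varepsilon)I/d$. Both probabilities in Theorem 1 vanish as $d\to\infty$. Letting $\varepsilon\to0$ gives the bound $C(c^2-1)$, and a gap never exceeds one.

For the second claim, E2LSH [7] with width one has collision probability $\mathbb E\max\{0,1-s|g|\}$ at distance $s$. This is decreasing, with derivative at most $-\kappa$ on $[1,2]$. □

**COROLLARY 2.** *Suppose a norm on $\mathbb R^d$ has an interval family with ratio $c>1$ and gap $\gamma>0$. Then all vectors $z_1,\dots,z_r$ satisfy the cotype 2 inequality*
$$\sum_i\|z_i\|^2\le\frac{Cc^2\ln(e/\gamma)}{\gamma}\ \mathbb E\Big\|\sum_ig_iz_i\Big\|^2,$$
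*where the $g_i$ are independent standard normal variables.*

PROOF. Normalize $\sum\|z_i\|^2=1$. Put $S^2=\mathbb E\|\sum g_iz_i\|^2$ and $t=1+\sqrt{2\ln(4/\gamma)}$. Let $G=\sum g_iz_i/(tS)$, so that $\Pr[\|G\|>1]\le\gamma/4$ by Gaussian concentration.

Choose $i$ with probability $\|z_i\|^2$, and let $V=\pm2cz_i/\|z_i\|$ with a fair sign. Then $\tau=4c^2t^2S^2$, and $G+V$ is far whenever $G$ is near. Theorem 1 gives $\gamma/2\le4Cc^2t^2S^2$. □

### 5.4 Bound for Linear Keys

We return to the norm (1), and use Gaussian noise with one spike, as in [4]. Let
$$G\sim\mathcal N(0,\sigma^2I),\qquad \sigma=(2M_pk)^{-1/p}b^{-1/2},\qquad V=\pm2c\,e_i,$$
where the sign and the coordinate $i\in\{1,\dots,d\}$ are uniform.

The variable $2M_p\|G\|^p$ is an average of $k$ independent copies of $(\chi_b^2/b)^{p/2}$. By Jensen's inequality, each has mean at most $M_p$ and second moment at most $\mathbb E|g|^{2p}$. Chebyshev's inequality and a direct calculation give
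$$\Pr[\|G\|>1]=O(1/k),\qquad \operatorname{Cov}V=\tau\sigma^2I,\qquad \tau=4(2M_p)^{2/p}/\Delta. \tag{6}$$
Note also that $k\ge\Delta^{p/(p-2)}$.

**LEMMA 10.** *There is $\Delta_0=\Delta_0(p)$ such that, for $\Delta\ge\Delta_0$, every linear family satisfies*
$$p_2\ge\Big(1-\frac{C}{\Delta\ln\Delta}\Big)p_1,$$
*with $C$ depending only on $p$.*

PROOF. Take $\Delta_0$ large enough that $s_0=2/\ln(1/(4\tau))$ lies in $(0,1]$. Fix a projection $a$, and put
$$s=\sigma^2|a|^2,\qquad \Psi(s)=\Pr[sg^2\le1]=\Pr[|a\cdot G|\le1],\qquad Z=G/2+V.$$
We first show that
$$\Pr[|a\cdot Z|\le1]\ge(1-8\tau s_0)\Psi(s). \tag{7}$$

If $s\le s_0$, the left side is at least $\Psi(s)-\Pr[|a\cdot V|>1/2]\ge\Psi(s)-4\tau s$. Since $\Psi(s)\ge1/2$, (7) follows.

Let $s>s_0$. Shifting $\mathcal N(0,s/4)$ by $y$ multiplies the mass of $[-1,1]$ by at least $e^{-2y^2/s}$. As $\mathbb E(a\cdot V)^2=\tau s$, the left side of (7) is at least $(1-2\tau)\Psi(s/4)$. With $u=s^{-1/2}$,
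$$1-\frac{\Psi(s)}{\Psi(s/4)}=\frac{\int_u^{2u}e^{-y^2/2}\,dy}{\int_0^{2u}e^{-y^2/2}\,dy}\ge\frac12e^{-2/s}\ge2\tau .$$
This proves (7).

Next we discard the event that $Z$ is not far. Given $V=\pm2ce_i$, this event forces the $i$-th coordinate of $G$ to have modulus at least $2$. There, the density of $G$ is at most $\sqrt2e^{-1/\sigma^2}$ times the density obtained by doubling the variance of that coordinate. Under the latter density, $a\cdot Z$ is Gaussian with variance at least $s/4$, so it lies in $[-1,1]$ with probability at most $\Psi(s/4)\le2\Psi(s)$. Since $\sigma^{-2}\ge k^{2/p}$,
$$\Pr[|a\cdot Z|\le1,\ \|Z\|\le c]\le O(1/k)\,\Psi(s).$$

Subtracting this from (7) and averaging over $a$ gives
$$p_2\ge(1-8\tau s_0-O(1/k))\,\mathbb E_a\Psi(s).$$
By (6), $\mathbb E_a\Psi(s)\ge(1-O(1/k))p_1$. Both $\tau s_0$ and $1/k$ are $O(1/(\Delta\ln\Delta))$. □

### 5.5 Comparison of Optimal Gaps

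**THEOREM 2.** *Fix $2<p<\infty$ and $c_0>1$. For the norm (1), all $k,b$ and all $c\ge c_0$:*

1. *If $\Delta\ge1$, then $\gamma_{\rm aware}$ and $\gamma_{\rm int}$ are both $\Theta(1/\Delta)$.*
2. *If $\Delta\ge1$, then $\gamma_{\rm lin}=\Theta(1/(\Delta\ln(e\Delta)))$.*
3. *If $\Delta\ge36$, then $\gamma_{\rm obl}=\exp(-\Theta(b\Delta^{p/(p-2)}))$.*

PROOF. For the first claim, Lemma 3 gives the lower bound. Theorem 1 and (6) give the upper bound, because $G+V$ is far whenever $G$ is near. The second claim follows from Lemmas 1 and 10, its upper bound being trivial for $\Delta<\Delta_0$. The third follows from Lemmas 6 and 7. □

For $b=1$ and fixed $c$, we have $\Delta=\Theta(d^{1-2/p})$. This gives the three rates in the abstract.

### 5.6 Threshold for the Approximation Ratio

**THEOREM 3.** *Fix $2<p<\infty$, $k$ and $c>1$. Then $\inf_b\gamma_{\rm lin}>0$. Moreover, $\inf_b\gamma_{\rm obl}>0$ if $c>k^{1/2-1/p}$, and $\lim_{b\to\infty}\gamma_{\rm obl}=0$ otherwise.*

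PROOF. Suppose $c>k^{1/2-1/p}$. By (1), near and far vectors have Euclidean lengths separated by a fixed ratio greater than one. The Euclidean families of [7] and [9] then have gaps independent of $b$.

Otherwise $\Delta\ge1$, and Lemma 1 handles $\gamma_{\rm lin}$. Fix $\varepsilon\in(0,1)$. Let $Y\sim\mathcal N(0,(1-\varepsilon)k^{-2/p}I/b)$. Let $Z$ have law $\mathcal N(0,(1+\varepsilon)c^2I_b/b)$ in one uniformly chosen block, and be zero elsewhere. Both probabilities in (4) vanish as $b\to\infty$.

Put $u=k^{-2/p}|\omega|^2/(2b)$. Then $\widehat Y(\omega)=e^{-(1-\varepsilon)u}$. Jensen's inequality and $c^2/k\le k^{-2/p}$ give $\widehat Z(\omega)\ge e^{-(1+\varepsilon)u}$. The difference is at most $\varepsilon/(1-\varepsilon)$, and $\varepsilon$ is arbitrary. □

For $p=4$ and $k=16$, the threshold is exactly $c=2$.

### 5.7 Number of Hash Tables

**THEOREM 4.** *Let $0<\beta\le1/4$. Suppose collision counting with $m$ independent tables from one family makes each near object frequent with probability at least $1/2$, and each far object with probability at most $\beta$. Then $m\ge1/(4\gamma)$, where $\gamma$ is the optimal gap of the family's class.*

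*For linear families, $c\ge c_0$ and $\Delta$ sufficiently large in terms of $p$, the least possible $m$ is $\Theta(\Delta\ln\Delta\cdot\ln(1/\beta))$.*

PROOF. Let $p_1$ be the infimum of the near collision probabilities and $p_2$ the supremum of the far ones. By continuity,
$$\Pr[\mathrm{Bin}(m,p_1)\ge l]\ge\tfrac12,\qquad \Pr[\mathrm{Bin}(m,p_2)\ge l]\le\beta .$$
Thus $p_1>p_2$, and coupling the trials gives $m(p_1-p_2)\ge1/4$.

The second binomial arises from the first by keeping each success with probability $p_2/p_1$. Hence $\beta\ge\frac12(p_2/p_1)^m$. For linear families, Lemma 10 now gives the lower bound, and Lemma 4 matches it. □

Together with Theorem 2, this completes Table 1.

## 6. RELATED WORK

Query-aware buckets, and the comparison of gaps studied here, come from Huang et al. [9], who build on collision counting [8]. Their extension [10] uses stable distributions and covers $0<p\le2$. Pacuk et al. [18] treat all $p\ge1$ without false negatives, at approximation ratios that grow polynomially with $d$. Asymmetric hashing is known to help for inner products [22]. In our separation the distance is a norm, and objects and queries use the same key. Other approaches to search in $\ell_p$, such as [12], are not restricted to our model.

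Fourier methods for LSH appear in O'Donnell, Wu and Zhou [17], and averaging over translations in Aharoni, Maurey and Mityagin [1]. Lemma 6 compares many short steps with a few long ones, as metric cotype does [14]. Lemma 7 combines uniform convexity and smoothness, which Nguyen [16] used for LSH in $\ell_p$, with Charikar's sign rounding [6].

The closest quantitative results concern sketches. For $\ell_p^d$ at constant approximation, Bar-Yossef et al. [13] prove an $\Omega(d^{1-2/p})$ communication bound. The optimal number of linear measurements is $\Theta(d^{1-2/p}\log d)$ [2, 4]. These orders of growth are therefore familiar, and Lemma 1 recasts the idea of [2] as a single threshold test. A gap $\gamma$, however, converts to a test with $O(\gamma^{-2})$ repetitions, so a direct appeal to these lower bounds loses a square root. For arbitrary keys it also pays for simulating comparisons. Andoni, Krauthgamer and Razenshteyn [3] show that norms with short sketches embed into $\ell_{1-\varepsilon}$. Corollary 2 has a weaker geometric conclusion, but allows keys of unbounded length.

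The random bits in Lemma 2 adapt those of Raginsky and Lazebnik [20], which are based on random Fourier features [21]. Splitting a function into two Lévy exponents, as in Lemma 3, also underlies the Fourier–Hahn–Lévy method of Pettie and Wang [19]. To our knowledge, the comparison bound of Lemma 9, the three optimal gaps and the exact threshold are new.

## 7. CONCLUSIONS

Centering the bucket at the query improves the gap by at most a constant factor in high-dimensional Euclidean space. In $\ell_p^d$, for fixed $2<p<\infty$ and $c>1$, it improves the gap exponentially. Projections come within a logarithmic factor of the optimum, four key values attain it up to a constant, and freely chosen intervals add at most a constant factor.

Our table bounds assume independent tables, and we leave correlated tables open. It is also open whether nonlinear keys can reduce the number of tables, although they do increase the gap.

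## APPENDIX

## A. PROOF OF LEMMA 7

PROOF. For $\theta>0$, let $\varphi(y)=e^{-\theta\|y\|^p/2}$ and
$$K(x)=\frac{\int\varphi(y+x/2)\varphi(y-x/2)\,dy}{\int\varphi(y)^2\,dy}.$$
This function is continuous and positive definite, with $K(0)=1$. Let $h$ be the sign of a measurable, centered, stationary Gaussian field with covariance $K$. Its collision probability is $\frac12+\frac1\pi\arcsin K(o-q)$. Since $\arcsin$ has derivative at least one, it suffices to separate the near and far values of $K$.

Let $y$ be random with density proportional to $\varphi^2$. Then
$$K(x)=\mathbb E\exp\Big(-\theta\sum_jH(y_j,x_j/2)\Big),\qquad H(u,z)=\frac{|u+z|^p+|u-z|^p}2-|u|^p.$$
For every $\varepsilon\in(0,1)$,
$$|z|^p\le H(u,z)\le(1+\varepsilon)^p|z|^p+C_\varepsilon|u|^{p-2}|z|^2. \tag{8}$$
The left inequality holds because the average in $H$ is at least $(|u|^2+|z|^2)^{p/2}\ge|u|^p+|z|^p$. For the right one, use the triangle inequality when $|u|\le\varepsilon|z|$. Otherwise use Taylor's bound $H\le\frac12p(p-1)(|u|+|z|)^{p-2}|z|^2$.

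The variable $\theta|y_j|^p$ is Gamma distributed with mean $b/p$, so $\mathbb E|y_j|^{p-2}\le(b/\theta)^{1-2/p}$. For near $x$, Jensen's inequality, (8) and (1) give
$$-\ln K(x)\le\theta\big[(1+\varepsilon)^p2^{-p}+C_\varepsilon(d/\theta)^{1-2/p}\big].$$
Choose $\varepsilon$ with $(1+\varepsilon)^p\le(1-2\varepsilon)c_0^p$. Define $\theta$ by $C_\varepsilon(d/\theta)^{1-2/p}=\varepsilon(c/2)^p$, and put
$$E=\theta(c/2)^p=\Theta\big(d\,c^{-2p/(p-2)}\big)=\Theta\big(b\Delta^{p/(p-2)}\big).$$
Then $K\ge e^{-(1-\varepsilon)E}$ on near vectors, while (8) gives $K\le e^{-E}$ on far vectors. The gap is at least $\varepsilon Ee^{-E}/\pi$. This is $e^{-O(E)}$, since $E=\Omega(1)$. □

## B. PROOF OF LEMMA 8

PROOF. For $N\ge2$, Cauchy–Schwarz gives
$$\sum_{i<N}|\mu(i+1)\nu(i)|^{3/4}\le(\|\mu\|_*\|\nu\|_*)^{3/4}.$$
Hence some $i$ has $|\mu(i+1)\nu(i)|\le(N-1)^{-4/3}\|\mu\|_*\|\nu\|_*$. Merge positions $i$ and $i+1$ in both vectors by adding their entries. This changes $B$ by exactly $\mu(i+1)\nu(i)$ and increases neither norm.

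Repeat until one position remains, where $|B|\le\|\mu\|_*\|\nu\|_*$. The total constant is at most $1+\sum_{r\ge1}r^{-4/3}\le5$. □
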